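# Sharp stability of the envelope equation in non–concave discrete time stochastic dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted dynamic programs with compact state space, Feller shocks and a twice continuously differentiable return function that need not be concave. The optimal actions, and the plans under study, stay uniformly inside the feasible set. We bound the welfare loss of a plan from below by the discounted squares of its conditional mean errors in the envelope equation, from the second period on. The shocks need not have a density. The constant is the best possible in every dimension, and the mean cannot be replaced by any higher moment. We also determine exactly which joint distributions of error and loss can follow an optimal choice.

**Keywords**— Dynamic programming, Envelope Theorem, error bounds, margin condition

## 1 Introduction

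The envelope equation obtains the marginal value of the state by evaluating the derivative $D_xF$ of the return function at an optimal action. For concave problems it is due to Mirman and Zilcha (1975) and Benveniste and Scheinkman (1979). Without concavity the value function may have kinks, but interior optimal paths avoid them; see Dechert and Nishimura (1983), Amir (1996) and Clausen and Strub (2020). Rincón–Zapatero (2019) gave the stochastic version, in which the expected value function is differentiable at the optimal policy, and deduced the Euler equation. Mordukhovich and Sagara (2019) and Hosoya (2025) treat nonsmooth returns. All these results concern exactly optimal actions. We ask how far the stochastic envelope equation extends to plans that are only nearly optimal.

Under strong concavity, small losses imply small errors; see Santos and Vigo–Aguiar (1998), Santos (2000) and Maldonado and Svaiter (2007). Without concavity one can still bound the welfare loss of a computed policy, as in Stachurski (2008), but two distant actions may be almost equally good. The usual remedy is a *margin condition*, which says that near ties are rare (Tsybakov, 2004; Farahmand, 2011). With exponent one, it makes the loss at least a multiple of the squared probability of a wrong decision. For finitely many actions, Hu, Kallus and Uehara (2021) obtain that exponent by assuming that the state has a bounded density.

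We show that smooth problems with uniformly interior actions need no assumption of this kind. Call *envelope error* at date $t$ the difference $q_t$ between $D_xF$ at the action taken and at an optimal action. If the state has dimension $l$, every uniformly interior plan satisfies

$$\text{welfare loss}\ \ge\ \frac{\kappa_l^2}{2L}\sum_{t\ge1}\beta^t\,\mathbf E\big[(\mathbf E_{t-1}\|q_t\|)^2\big].$$

Here $L$ depends on bounds for the derivatives of $F$ and on the distance to the boundary, and $\kappa_l$ is an explicit constant of order $l^{-1/2}$. We construct problems in which equality holds. We also prove that a margin bound, again with an exact constant, holds in the period after any optimal choice. When $D_xF$ separates actions, the bounds apply to the policy itself.

Table 1 revisits the four cases tabulated by Rincón–Zapatero (2019). In three of them the mean square error is at most proportional to the loss. When non–concavity and uncertainty are both present, it can be as large as the square root of the loss, even with a $C^\infty$ return function and i.i.d. shocks.

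| | concave | non–concave |
|---|---|---|
| deterministic | $2L\bar\Delta$ | $8L\bar\Delta$ |
| stochastic | $2L\bar\Delta$ | $(D/\kappa_l)\sqrt{2L\bar\Delta}$, and the order $\sqrt{\bar\Delta}$ is attained |

Table 1: Upper bounds on $(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbf E\|q_t\|^2$ for interior plans under A1–A3 below. Here $\bar\Delta$ is the normalized welfare loss and $D$ bounds $\|q_t\|$.

We take from the papers above the device of enclosing the value function between two smooth functions. Its second order version is familiar in deterministic problems from the graph theorem of Mather (1991). To this we add an average over perturbations of the state and a backward induction that applies to plans that are optimal at no date.

Section 2 sets out the model. Section 3 proves the bounds, and Section 4 constructs the examples that show they are sharp. Section 5 concludes.

## 2 Dynamic programming

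We keep the notation of Rincón–Zapatero (2019) for the data $(X,Z,\Gamma,Q,F,\beta)$.

1. $X\subset\mathbb R^l$ contains the endogenous states and $Z\subset\mathbb R^m$ the shocks.
2. At $(x,z)$ the agent picks the next endogenous state $y\in\Gamma(x,z)\subset X$. The set of feasible triples $(x,y,z)$ is $\Omega$.
3. The next shock has law $Q(\cdot|z)$.
4. The return is $F:\Omega\to\mathbb R$, discounted by $\beta\in(0,1)$.

A plan $\sigma$ from $(x_0,z_0)$ specifies each $x_{t+1}\in\Gamma(x_t,z_t)$ as a Borel function of $z^t=(z_0,\dots,z_t)$. Its utility is $u(\sigma)=\mathbf E\sum_{t\ge0}\beta^tF(x_t,x_{t+1},z_t)$, and $v(x_0,z_0)$ is the supremum of $u$. The conditional expectation $\mathbf E_t$ given $z^t$ is defined at every history by integration against $Q$. We write $Mv(y,z)=\int_Zv(y,z')Q(dz'|z)$.

**A1:** $X$ and $Z$ are compact, $\Gamma$ is continuous with nonempty compact values, $F$ is continuous, and $z\mapsto Q(\cdot|z)$ is weakly continuous.

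Under A1 it is standard that $v$ is the unique continuous solution of

$$v(x,z)=\max_{y\in\Gamma(x,z)}\big(F(x,y,z)+\beta Mv(y,z)\big),\tag{2.1}$$

and that the correspondence $G$ of maximizers has compact graph and a Borel selection (Stokey and Lucas with Prescott, 1989, Chapter 9). We fix any such selection $g$.

**A2:** There are a nonempty compact set $X_0\subset X$ and a correspondence $\Gamma_0$ from $X_0\times Z$ to $X_0$, with compact graph $\Omega_0$, such that $G\subset\Gamma_0\subset\Gamma$ on $X_0\times Z$. For some $\rho>0$, the set

$$\Omega_\rho=\{(x+h,y+k,z):(x,y,z)\in\Omega_0,\ \|h\|\le\rho,\ \|k\|\le\rho\}$$

lies in the interior of $\Omega$ relative to $\mathbb R^{2l}\times Z$.

**A3:** On a neighborhood of $\Omega_\rho$, the first and second derivatives of $F$ in $(x,y)$ exist and are continuous in $(x,y,z)$.

We call a plan *interior* if $x_0\in X_0$ and $x_{t+1}\in\Gamma_0(x_t,z_t)$ for all $t$. Assumptions A2 and A3 ask for more uniformity and more smoothness than Rincón–Zapatero (2019) does. They involve no concavity, second order sufficient condition or uniqueness of maximizers. The shocks may be discrete or singular.

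By compactness, there are $K_1,K_2\ge0$ and $D>0$ such that $D^2_{xx}F\ge-K_1I$ and $D^2_{yy}F\ge-K_2I$ on $\Omega_\rho$, and

$$\|D_xF(x,y,z)-D_xF(x,y',z)\|\le D\qquad\text{for }y,y'\in\Gamma_0(x,z).$$

We fix such constants and put

$$L=\max\{K_1+K_2/\beta,\ D/\rho\}.$$

Let $p(x,z)=D_xF(x,g(x,z),z)$. This equals $D_xv(x,z)$ wherever that derivative exists, by (3.2) below. On $\Omega_0$ define the *shortfall* and the *envelope error* of an action by

$$\gamma(x,y,z)=v(x,z)-F(x,y,z)-\beta Mv(y,z)\ge0,\qquad q(x,y,z)=D_xF(x,y,z)-p(x,z).$$

Along an interior plan, $\gamma_t$ and $q_t$ are their values at $(x_t,x_{t+1},z_t)$, and $p_t=p(x_t,z_t)$. Since $Mv(x_{t+1},z_t)=\mathbf E_tv(x_{t+1},z_{t+1})$ and $v$ is bounded, a telescoping sum gives the usual expression for the welfare loss,

$$\Delta(\sigma):=v(x_0,z_0)-u(\sigma)=\mathbf E\sum_{t\ge0}\beta^t\gamma_t.\tag{2.2}$$

The normalized loss is $\bar\Delta=(1-\beta)\Delta/\beta$.

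Finally, let $\lambda$ be the uniform probability on the unit sphere of $\mathbb R^l$, and write $s_+=\max\{s,0\}$. Define

$$\psi(s)=\int(\theta_1-s)_+\,\lambda(d\theta),\qquad\kappa_l=\psi(0),\qquad c_l=\Big(\max_{0\le s\le1}2s\psi(s)\Big)^{-1}.$$

For instance, $\kappa_1=1/2$ and $c_1=4$. In general,

$$4l\le c_l\le\kappa_l^{-2}\le2\pi l.\tag{2.3}$$

The first inequality follows from $4s(\theta_1-s)_+\le(\theta_1)_+^2$ and $\int(\theta_1)_+^2d\lambda=1/(2l)$. The second follows from $\psi(s)\ge\kappa_l-s/2$ at $s=\kappa_l$. For the third, a standard Gaussian vector $N$ satisfies $(2\pi)^{-1/2}=\mathbf E(N_1)_+=\kappa_l\mathbf E\|N\|\le\kappa_l\sqrt l$.

## 3 Welfare loss and the envelope equation

The first theorem is our main result. The idea is that an agent who can choose between two actions with different marginal values gains, at first order, from a small fair lottery over the state. Arranging that lottery one period earlier has only a second order cost. The net gain cannot exceed what the plan loses relative to the optimum. Because the argument needs an earlier period, the sum starts at $t=1$.

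**Theorem 3.1.** *Under A1–A3, every interior plan $\sigma$ satisfies*

$$\Delta(\sigma)\ \ge\ \frac{\kappa_l^2}{2L}\sum_{t\ge1}\beta^t\,\mathbf E\big[(\mathbf E_{t-1}\|q_t\|)^2\big].\tag{3.1}$$

*Proof.* Let $(x,y,z)\in\Omega_0$ and $\|h\|\le\rho$. By A2, $y$ is feasible at $(x+h,z)$. Hence (2.1) and Taylor's formula give

$$\begin{aligned}v(x+h,z)&\ge F(x+h,y,z)+\beta Mv(y,z)\\&\ge v(x,z)-\gamma(x,y,z)+D_xF(x,y,z)\cdot h-\tfrac{K_1}2\|h\|^2.\end{aligned}\tag{3.2}$$

Write $m_t=\mathbf E_{t-1}\|q_t\|$. Fix $T\ge1$ and define bounded Borel functions $d_t$ of $z^t$ by

$$d_T=\gamma_T,\qquad d_{t-1}=\gamma_{t-1}+\beta\,\mathbf E_{t-1}d_t-\beta\frac{\kappa_l^2m_t^2}{2L}.$$

We claim that, for $t=T,\dots,0$, every history and all $\|h\|\le\rho$,

$$v(x_t+h,z_t)\ge v(x_t,z_t)-d_t+(p_t+q_t)\cdot h-\tfrac{K_1}2\|h\|^2.\tag{3.3}$$

For $t=T$ this is (3.2). Suppose that it holds for some $t\ge1$. Setting $h=0$ shows that $d_t\ge0$. We have two lower bounds for $v(x_t+k,z_t)$, namely (3.3) and (3.2) with $y=g(x_t,z_t)$. Taking the larger one gives, for $\|k\|\le\rho$,

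$$v(x_t+k,z_t)\ge v(x_t,z_t)+p_t\cdot k+(q_t\cdot k-d_t)_+-\tfrac{K_1}2\|k\|^2.\tag{3.4}$$

As $d_t\ge0$, we have $(q_t\cdot k-d_t)_+\ge(q_t\cdot k)_+-d_t$.

Put $r=\kappa_lm_t/L$. This number depends only on $z^{t-1}$, and $r\le D/L\le\rho$. Set $k=r\theta$ in (3.4) and integrate with respect to $\lambda(d\theta)$ and $Q(dz_t|z_{t-1})$. Since $\int\theta\,d\lambda=0$ and $\int(q_t\cdot\theta)_+d\lambda=\kappa_l\|q_t\|$, we obtain

$$\int Mv(x_t+r\theta,z_{t-1})\,d\lambda\ge Mv(x_t,z_{t-1})+\kappa_lrm_t-\mathbf E_{t-1}d_t-\tfrac{K_1}2r^2.\tag{3.5}$$

Now let $\|h\|\le\rho$. Every action $x_t+r\theta$ is feasible at $(x_{t-1}+h,z_{t-1})$, and the lower bound on $D^2_{yy}F$ gives

$$\int F(x_{t-1}+h,x_t+r\theta,z_{t-1})\,d\lambda\ge F(x_{t-1}+h,x_t,z_{t-1})-\tfrac{K_2}2r^2.\tag{3.6}$$

The maximum in (2.1) is at least the average over these actions. By (3.5), (3.6) and $K_2+\beta K_1\le\beta L$,

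$$\begin{aligned}v(x_{t-1}+h,z_{t-1})\ge{}&F(x_{t-1}+h,x_t,z_{t-1})+\beta Mv(x_t,z_{t-1})\\&+\beta\big(\kappa_lrm_t-\tfrac L2r^2\big)-\beta\,\mathbf E_{t-1}d_t.\end{aligned}$$

Our choice of $r$ makes $\kappa_lrm_t-Lr^2/2=\kappa_l^2m_t^2/(2L)$. Applying the second inequality of (3.2) to the first two terms on the right gives (3.3) at date $t-1$. This proves the claim.

At $t=0$ and $h=0$, the claim says that

$$0\le d_0=\mathbf E\sum_{t=0}^T\beta^t\gamma_t-\frac{\kappa_l^2}{2L}\,\mathbf E\sum_{t=1}^T\beta^tm_t^2.$$

Let $T\to\infty$ and use (2.2). □

The last entry of Table 1 follows from (3.1), Jensen's inequality and $\|q_t\|^2\le D\|q_t\|$.

More can be said when the preceding action is optimal, which is the situation studied by Rincón–Zapatero (2019). Part (a) of the next theorem restricts the joint law of error and shortfall. Section 4 shows that, apart from the bounds $\|q_1\|\le D$ and $0\le\gamma_1\le\text{const}$, it is the only restriction. Part (b) is the margin bound. Part (c) concerns actions that are nearly optimal for every shock. By stationarity, the theorem applies after an optimal action at any date.

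**Theorem 3.2.** *Assume A1–A3, and consider an interior plan with $x_1\in G(x_0,z_0)$. Then:*

*(a) for all $h\in\mathbb R^l$,*

$$\mathbf E(q_1\cdot h-\gamma_1)_+\le\tfrac L2\|h\|^2;\tag{3.7}$$

*(b) for all $\varepsilon,\delta>0$,*

$$\mathbf P(\gamma_1\le\varepsilon,\ \|q_1\|\ge\delta)\le c_lL\varepsilon/\delta^2;$$

*(c) if $\gamma_1\le\varepsilon$ with probability one, where $0<\varepsilon\le D^2/L$, then*

$$\mathbf E\|q_1\|^2\le lL\varepsilon\Big(3+\log\frac{D^2}{L\varepsilon}\Big).$$

*Proof.* (a) Let $V(h)$ denote the left side of (3.7), and suppose first that $\|h\|\le\rho$. Apply (3.2) at $(x_1,z_1)$ to the actions $x_2$ and $g(x_1,z_1)$, take the larger bound, and integrate. This gives

$$Mv(x_1+h,z_0)-Mv(x_1,z_0)\ge\mathbf Ep_1\cdot h+V(h)-\tfrac{K_1}2\|h\|^2.$$

Since $x_1$ is optimal and $x_1+h$ is feasible, the same difference is at most

$$\frac{F(x_0,x_1,z_0)-F(x_0,x_1+h,z_0)}\beta\le-\frac{D_yF(x_0,x_1,z_0)\cdot h}\beta+\frac{K_2}{2\beta}\|h\|^2.$$

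Thus $b\cdot h+V(h)\le L\|h\|^2/2$, where $b=\mathbf Ep_1+D_yF(x_0,x_1,z_0)/\beta$. As $V\ge0$, letting $h\to0$ in the direction $b$ shows that $b=0$. We have recovered the Euler equation,

$$D_yF(x_0,x_1,z_0)+\beta\,\mathbf Ep_1=0,\tag{3.8}$$

and proved (3.7) for $\|h\|\le\rho$. The function $V$ is Lipschitz with constant $D\le L\rho$. Hence, for $\|h\|>\rho$,

$$V(h)\le\tfrac L2\rho^2+L\rho(\|h\|-\rho)\le\tfrac L2\|h\|^2.$$

(b) Let $P$ be the probability in question. Take $s\in(0,1)$ and $r=\varepsilon/(\delta s)$. On the event considered,

$$\int(rq_1\cdot\theta-\gamma_1)_+\,d\lambda\ge\int(r\delta\theta_1-\varepsilon)_+\,d\lambda=\frac\varepsilon s\psi(s).$$

Averaging (3.7) over $h=r\theta$ yields $2s\psi(s)P\le L\varepsilon/\delta^2$. Now maximize over $s$.

(c) Let $Y$ be the absolute value of the $i$th coordinate of $q_1$, and $e_i$ the $i$th basis vector. Adding (3.7) at $h=\pm(\varepsilon/s)e_i$ gives $\mathbf E(Y-s)_+\le L\varepsilon/s$ for all $s>0$. With $s_0=\sqrt{L\varepsilon}\le D$, we have

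$$Y^2\le s_0^2+2s_0(Y-s_0)_++2\int_{s_0}^D(Y-s)_+\,ds.$$

Hence $\mathbf EY^2\le3L\varepsilon+2L\varepsilon\log(D/s_0)$. Sum over $i$. □

### 3.1 Deterministic problems and concave problems

If either uncertainty or non–concavity is absent, the mean square error is bounded by a multiple of the loss that does not depend on $l$. This gives the other three entries of Table 1. The concave case is elementary and is included for comparison.

**Proposition 3.3.** *Assume A1–A3, and let $\sigma$ be interior.*

*(a) If every $Q(\cdot|z)$ is a point mass, then $\sum_{t\ge1}\beta^t\|q_t\|^2\le8L\Delta(\sigma)$.*

*(b) If $X$ is convex and every $v(\cdot,z)$ is concave, then $\mathbf E\sum_{t\ge0}\beta^t\|q_t\|^2\le2L\Delta(\sigma)$.*

*Proof.* (a) Here $q_t$ is known at date $t-1$. In the proof of Theorem 3.1, replace $\lambda$ at step $t$ by the uniform law on the two points $\pm q_t/\|q_t\|$, using any unit vector if $q_t=0$. This replaces $\kappa_l$ by $1/2$.

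(b) Each $x\in X_0$ is interior to $X$, so $v(\cdot,z)$ has a supergradient there. By (3.2) with $y=g(x,z)$, it equals $p(x,z)$. For an arbitrary $y\in\Gamma_0(x,z)$, (3.2) then gives $q\cdot h-\gamma\le L\|h\|^2/2$. Taking $h=q/L$ yields $\|q\|^2\le2L\gamma$. Now use (2.2). □

### 3.2 Errors in the policy

To pass from marginal values to actions we need the following twist condition.

**A4:** There is $\mu>0$ such that $\|D_xF(x,y,z)-D_xF(x,y',z)\|\ge\mu\|y-y'\|$ for all $(x,z)\in X_0\times Z$ and $y,y'\in\Gamma_0(x,z)$.

In the one–sector growth model, $F=U(f(x,z)-y)$, this holds when $U''<0$, $f_x>0$ and consumption is bounded away from zero on $\Omega_0$. The technology $f$ need not be concave.

**Corollary 3.4.** *Assume A1–A4.*

*(a) Every interior plan satisfies*

$$\Delta(\sigma)\ge\frac{\mu^2\kappa_l^2}{2L}\sum_{t\ge1}\beta^t\,\mathbf E\big[(\mathbf E_{t-1}\|x_{t+1}-g(x_t,z_t)\|)^2\big].$$

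*(b) Let $x_0\in X_0$, $x_1\in G(x_0,z_0)$ and $\varepsilon,\delta>0$. The probability that $\Gamma_0(x_1,z_1)$ contains an action with shortfall at most $\varepsilon$, at distance at least $\delta$ from $g(x_1,z_1)$, is at most $c_lL\varepsilon/(\mu\delta)^2$. In particular, $G(x_1,z_1)$ is a singleton with probability one.*

*(c) The Markov process $(x_t,z_t)$ generated by $g$ has an invariant distribution on $X_0\times Z$, even if $g$ is discontinuous.*

*Proof.* Part (a) follows from Theorem 3.1 and A4.

(b) The pairs $(z_1,y)$ with the stated properties form a Borel set with compact sections. Such a set has a Borel projection and admits a Borel selection on it (Kechris, 1995, Theorem 18.18). Let $x_2$ be this selection on the projection and $g(x_1,z_1)$ elsewhere, and apply Theorem 3.2(b). For the last assertion, let $\varepsilon\to0$ and then $\delta\to0$.

(c) The set $O=\{(y,z):y\in G(x,z)\text{ for some }x\in X_0\}$ is compact. Consider the Markov chain on $O$ that moves from $(y,z)$ to $(g(y,z'),z')$, where $z'$ has law $Q(\cdot|z)$. Since $G$ has compact graph, $g$ is continuous wherever $G$ is a singleton. By (b), for each $(y,z)\in O$ it is therefore continuous at $(y,z')$ for $Q(\cdot|z)$–almost every $z'$.

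By A1 and the continuous mapping theorem, the transition kernel of the chain is weakly continuous. The Krylov–Bogolyubov theorem gives an invariant law on $O$. If $(y,z)$ has this law and $z'$ is drawn from $Q(\cdot|z)$, the law of $(y,z')$ is the required distribution. □

Part (a) also gives a counterpart, in the mean and without concavity, of the linear rate for discretized policies in Santos and Vigo–Aguiar (1998).

**Corollary 3.5.** *Assume A1–A4, and let $K$ bound the norm of the Hessian of $F$ in $(x,y)$ on $\Omega_\rho$. Let $n$ be a Borel map from $X_0$ to a finite grid in $X_0$ with $n(x_0)=x_0$. Suppose that $\|n(x)-x\|\le s\le\rho$ and $n(g(x,z))\in\Gamma_0(n(x),z)$ on $X_0\times Z$. Then any best interior plan with values in the grid satisfies*

$$(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbf E\|x_{t+1}-g(x_t,z_t)\|\le\frac{s}{\mu\kappa_l}\sqrt{\frac{2LK}\beta}.$$

*Proof.* Let $(x_t^*)$ be generated by $g$. The rounded plan $(n(x_t^*))$ is interior. Expand its returns to first order around $(x_t^*,x_{t+1}^*)$. The rounding error in $x_{t+1}^*$ is known at date $t$, so the linear terms cancel in expectation by (3.8). Each remainder is at most $Ks^2$ in absolute value. Hence the rounded plan, and any better one, has $\Delta\le Ks^2/(1-\beta)$. Apply Corollary 3.4(a) and Jensen's inequality. □

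## 4 Sharpness of the bounds

In the examples of this section $\Gamma$ is constant, all optimal actions are interior, and $F$ is $C^\infty$ in $(x,y)$. They therefore also satisfy Assumptions B1–B5 of Rincón–Zapatero (2019).

### 4.1 Exact constants

The next theorem realizes any prescribed law of error and shortfall, and identifies what the preceding action must lose.

**Theorem 4.1.** *Let $l\ge1$, $\beta\in(0,1)$ and $L,D>0$. Let $\nu$ be a probability with compact support $S\subset\{(\xi,\eta)\in\mathbb R^l\times\mathbb R:\|\xi\|\le D,\ \eta\ge0\}$, and put*

$$V(h)=\int(\xi\cdot h-\eta)_+\,d\nu.$$

*There are a problem satisfying A1–A3 with these constants, a selection $g$ and an interior plan such that $(q_1,\gamma_1)$ has law $\nu$, $q_t=0$ and $\gamma_t=0$ for $t\ge2$, and*

$$\gamma_0=\beta\max_{h\in\mathbb R^l}\big(V(h)-\tfrac L2\|h\|^2\big).\tag{4.1}$$

*If $\|\xi\|=D$ on $S$, then A4 holds with equality for some $\mu>0$.*

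*Consequently, $\nu$ is the law of $(q_1,\gamma_1)$ after an optimal first action, in some problem with these constants, if and only if $V(h)\le L\|h\|^2/2$ for all $h$.*

*Proof.* Choose distinct points $a,b\in\mathbb R^{l+1}\setminus S$ and let $Z=S\cup\{a,b\}$. From $a$ the next shock has law $\nu$, and from every other point it is $b$. Since $a$ is isolated, $Q$ is weakly continuous.

Write $B(r)$ for the closed ball of radius $r$ about the origin. Fix a unit vector $e$ and a large number $R$. Set $X=B(3R)$, $\Gamma\equiv X$, $\mu=D/R$, and

$$\chi(y)=\sin^2\Big(\frac{\pi\,y\cdot e}{2R}\Big),\qquad W(y)=\frac{\|y\|^2\|y-Re\|^2}{R^4}.$$

Define

$$F(x,y,z)=\begin{cases}\mu\,x\cdot y-\frac{\beta L}2\|y\|^2,&z=a,\\[2pt]\chi(y)(\xi\cdot x-\eta)-W(y),&z=(\xi,\eta)\in S,\\[2pt]-\frac{\beta L}2\|y\|^2,&z=b.\end{cases}$$

We solve (2.1) backwards. At $b$ we have $v=0$ and $G=\{0\}$. For $z\in S$, note that $0\le\chi\le1$, $\chi(0)=0$ and $\chi(Re)=1$, while $W\ge0$ vanishes only at $0$ and $Re$. Hence

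$$v(x,(\xi,\eta))=(\xi\cdot x-\eta)_+,\qquad G(x,(\xi,\eta))\subset\{0,Re\},$$

and $Mv(y,a)=V(y)$. At $a$ the agent maximizes

$$\mu\,x\cdot y-\tfrac{\beta L}2\|y\|^2+\beta V(y).$$

This vanishes at $y=0$ and is at most $4D\|y\|-\beta L\|y\|^2/2$. All its maximizers over $\mathbb R^l$ thus lie in $B(8D/(\beta L))$, which is contained in $B(R/2)$ for large $R$.

Take $X_0=B(R)$ and $\rho=R$. Let $\Gamma_0$ equal $B(R/2)$ at $a$, $\{0,Re\}$ on $S$, and $\{0\}$ at $b$. Then A1–A3 hold, and we check the constants. Since $F$ is affine in $x$, we take $K_1=0$. For $z\in S$ we have $D^2_{yy}F=O(1/R)$ uniformly on $X\times X$, so $K_2=\beta L$ is valid for large $R$. The oscillation of $D_xF$ over $\Gamma_0(x,z)$ is $\mu R=D$ at $a$, $\|\xi\|$ on $S$, and zero at $b$. Also $D/\rho\le L$ for large $R$. The constants are therefore the prescribed ones. If $\|\xi\|=D=\mu\|Re\|$ on $S$, the same expressions for $D_xF$ give A4 with equality.

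Since $\eta\ge0$, we may choose $g(0,z)=0$ for $z\in S$. Start from $(0,a)$, take $x_1=0$, take $x_2=Re$ when $z_1\in S$, and follow $g$ at all other histories. Then $(q_1,\gamma_1)=z_1$ with probability one, and later errors and shortfalls vanish. Since $V(0)=0$, we have $\gamma_0=v(0,a)$, which is (4.1).

The final assertion follows from (4.1) and Theorem 3.2(a). □

**Corollary 4.2.** *Fix any $l$, $\beta$, $L$ and $D$. Among problems satisfying A1–A3 with these constants:*

*(a) equality is attained, with $\Delta>0$, in Theorem 3.1 and, for some $\mu$, in Corollary 3.4(a);*

*(b) equality is attained in Theorem 3.2(b) whenever $\delta\le D$ and $c_lL\varepsilon\le\delta^2$;*

*(c) whenever $0<lL\varepsilon<D^2$, there are a problem and a plan as in Theorem 3.2(c) with*

$$\mathbf E\|q_1\|^2=lL\varepsilon\Big(1+\log\frac{D^2}{lL\varepsilon}\Big).$$

*Thus the worst case in Theorem 3.2(c) is asymptotic to $lL\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$.*

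*Proof.* In each case we specify $\nu$ in Theorem 4.1. Let $\theta$ have law $\lambda$.

(a) Take $(\xi,\eta)=(D\theta,0)$. Then $V(h)=\kappa_lD\|h\|$, so $\Delta=\gamma_0=\beta\kappa_l^2D^2/(2L)$. The sum in (3.1) equals $\beta D^2$, and A4 holds with equality.

(b) Take $(\xi,\eta)=(\delta\theta,\varepsilon)$ with probability $P=c_lL\varepsilon/\delta^2$, and $(0,0)$ otherwise. For $h\ne0$ and $s=\varepsilon/(\delta\|h\|)$,

$$V(h)=P\delta\|h\|\psi(s)\le\frac{P\delta\|h\|}{2sc_l}=\frac L2\|h\|^2.$$

Hence $\gamma_0=0$, and the event in Theorem 3.2(b) has probability $P$.

(c) Put $c=lL\varepsilon$ and take $(\xi,\eta)=(Y\theta,\varepsilon)$. Here $Y\in[\sqrt c,D]$ is independent of $\theta$, with $\mathbf P(Y>s)=c/s^2$ for $\sqrt c\le s<D$. For $\alpha>0$,

$$\mathbf E(\alpha Y-\varepsilon)_+=\alpha\int_{\varepsilon/\alpha}^\infty\mathbf P(Y>s)\,ds\le\frac{c\alpha^2}\varepsilon.$$

Therefore $V(h)\le(c/\varepsilon)\int(\theta\cdot h)_+^2\,d\lambda=L\|h\|^2/2$, and $\gamma_0=0$. Finally, $\mathbf EY^2=c+2c\log(D/\sqrt c)$. □

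The sharpness in (a) does not depend on how ties are broken. If $\eta$ is a positive constant, the optimal action at date 1 is unique and $\Delta\le\beta\kappa_l^2D^2/(2L)+\beta\eta$, so the constant is approached as $\eta\to0$. Moreover, starting the problem in (a) from $(0,z)$ with $z\in S$ gives a plan with $\Delta=0$ and $\|q_0\|=D$. Date 0 therefore cannot be included in (3.1).

### 4.2 A problem with i.i.d. shocks

The problems above make their errors at one date, and those in (b) and (c) depend on $\varepsilon$. In the next example a single problem exhibits errors of the worst order at all dates and for all small losses.

**Theorem 4.3.** *There is an absolute constant $K_0$ with the following property. For each $l$ and $\beta$ there is a problem with i.i.d. shocks that satisfies A1–A4 with $\mu=1$ and $L=K_0/\beta$. For every $\varepsilon\in(0,1/l]$, this problem has an interior plan with $\bar\Delta\le\varepsilon$ and*

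$$\mathbf P\big(\|q_t\|\ge2\ \big|\ z^{t-1}\big)\ge\tfrac15\sqrt{l\varepsilon}\qquad\text{for all }t\ge1.$$

*In particular, (3.1) fails if $\mathbf E_{t-1}\|q_t\|$ is replaced by $(\mathbf E_{t-1}\|q_t\|^\alpha)^{1/\alpha}$ for any $\alpha>1$, even with a positive constant that depends on the problem.*

*Proof.* Fix an even $C^\infty$ function $w$ that is positive on $(-1,1)$ and equals $4(|y|-1)^2$ for $|y|\ge1/2$. Then

$$\varphi(s):=\max_{y\in\mathbb R}\big(sy-w(y)\big)=|s|+s^2/16.$$

The maximizer is $j(s)=\operatorname{sign}(s)+s/8$ for $s\ne0$. At $s=0$ the maximizers are $\pm1$, and we put $j(0)=1$.

Fix a $C^\infty$ density $f$ supported in $[-4,4]$ that equals its maximum $f_0$ throughout $[-3,3]$. Then $1/8\le f_0\le1/6$. The function $H(y)=\int\varphi(y+s)f(s)\,ds$ is $C^\infty$, and $H''(y)=1/8+2f(-y)<1$.

Let $\rho=4\sqrt l$, $X=[-3-\rho,3+\rho]^l$, $\Gamma\equiv X$ and $Z=[-4,4]^l$. The shocks are independent across dates and coordinates, with density $f$. Define

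$$F(x,y,z)=\sum_{i=1}^l\big((x_i+z_i)y_i-w(y_i)-\beta H(y_i)\big).$$

If $|x_i|\le C$ with $C\ge2$, then $|j(x_i+z_i)|\le1+(C+4)/8<C$. It follows that $v(x,z)=\sum_i\varphi(x_i+z_i)$ solves (2.1), with $Mv(y,z)=\sum_iH(y_i)$ and $g_i(x,z)=j(x_i+z_i)$. It also follows that A2 holds with $X_0=[-2,2]^l$ and $\Gamma_0\equiv X_0$. Since $D_xF=y$, we may take $\mu=1$, $K_1=0$, $D=\rho$ and $K_2=K_0:=1+\sup|w''|$. Thus $L=K_0/\beta$.

Put $\tau=\sqrt{\varepsilon/l}$, so that $l\tau\le1$. Let the plan follow $g$ at date 0. At later dates let it follow $g$, except that it reverses the sign of coordinate $i$ whenever $s_i=x_i+z_i$ lies in $[-\tau,\tau]$. This plan is interior.

Given the past, the $s_i$ are independent and have density $f_0$ on $[-\tau,\tau]$. A reversal costs $2s_ij(s_i)\le\frac94|s_i|$. Hence

$$\mathbf E_{t-1}\gamma_t\le\tfrac94f_0l\tau^2\le\varepsilon,$$

and $\bar\Delta\le\varepsilon$ by (2.2). Any reversal gives $\|q_t\|\ge2$, and the conditional probability of at least one is

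$$1-(1-2f_0\tau)^l\ge1-e^{-l\tau/4}\ge\frac{l\tau}5=\frac{\sqrt{l\varepsilon}}5.$$

Finally, $(\mathbf E_{t-1}\|q_t\|^\alpha)^{2/\alpha}\ge4(l\varepsilon/25)^{1/\alpha}$, which is not $O(\varepsilon)$ when $\alpha>1$. □

By (2.3), for $\beta\ge1/2$ these plans attain (3.1) up to an absolute factor, uniformly in $l$ and $\varepsilon$.

## 5 Conclusions

For smooth problems with uniformly interior actions, the stochastic envelope equation is stable without concavity. From the second period on, the mean error of a plan is bounded by a multiple of the square root of its welfare loss. We have found the exact constant in the underlying inequality and shown that no higher moment obeys it. The errors are measured at the states that the plan visits, so the bounds do not compare two entire trajectories. Occasionally binding constraints remain to be studied. There the state can be perturbed in some directions only, and the symmetric average used in Theorem 3.1 is no longer available.
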